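# NO EXPONENTIAL SAVINGS OVER FULL STATE EXPLORATION IN RANK-4 MAKER–BREAKER GAMES, UNDER SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much can be saved, in the worst case, by certifying a saddle-point instead of exploring all states of a Maker–Breaker game. This class of turn games contains Hex and Y, and a game with $n$ cells has at most $3^n$ states. We prove that, under the Strong Exponential Time Hypothesis (SETH), there is no $\epsilon>0$ for which the winner can be found in time $O((3-\epsilon)^n)$, even if every winning set has at most four cells. With at most three cells, the problem is known to be polynomial. Under the nondeterministic version of SETH, no system of certificates for Breaker's wins can be verified deterministically in this time either. With no hypothesis, the construction also gives rank-4 games in which every saddle-point leaves $3^{n-o(n)}$ states reachable against Breaker's frozen policy. The main tool enforces any monotone formula of size $M$ and depth $d$ about the current position, using winning sets of size at most four and only $O(d\sqrt M)$ extra cells. The hard games are built for this purpose, and the results do not cover the standard Hex and Y boards.

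## 1 INTRODUCTION

We consider zero-sum turn games in which two players, Maker and Breaker, alternately claim the cells of a board. Maker wins if she claims all cells of some *winning set*, and otherwise Breaker wins. The *rank* of the game is the size of its largest winning set. A board with $n$ cells has at most $3^n$ states, so backward induction finds a saddle-point in time

$$3^n\cdot \mathrm{poly}(\text{input size}). \tag{1}$$

Anonymous (n.d.) showed that a saddle-point can be certified by a *restricted fixed point*. This is a $Q$-function that satisfies the Bellman equation on the states that remain reachable when one of its two greedy policies is frozen. Their saddle-point exploration (SPE) algorithm solves several games, including Hex and Y, without visiting all states, and they ask which classes of games benefit most. The benefit can be exponential. If Breaker wins by splitting the board into pairs and always answering within the same pair, only $O(n3^{n/2})$ states are reachable against his policy. One might hope that a better algorithm, or a better kind of certificate, always improves the base in (1), at least when winning sets are small.

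Our first contribution shows that this hope fails at rank 4, under standard hypotheses (Theorem 2). SETH rules out time $O((3-\epsilon)^n)$ for every algorithm, including those that read the rules of the game and never enumerate states. Nondeterministic SETH rules out the same time for the deterministic verification of arbitrary certificates. The rank cannot be lowered, since rank 3 is solvable in polynomial time (Galliot et al., 2022).

Our second contribution is an unconditional counterpart for frozen policies (Theorem 3). There are rank-4 games in which every winning policy reaches $3^{n-o(n)}$ states. With rank $O(\log n)$, the bound becomes $3^n/n^{O(1)}$. Both bounds apply to restricted fixed points and to SPE (Corollary 1).

Two obstacles stand in the way of base 3. First, all three statuses of a cell must carry information, although a winning set only sees which cells Maker owns in the end. Second, a gadget of constant size per cell already loses a constant factor in the exponent, so all gadgets together must use $o(n)$ cells. Theorem 1 addresses both. It lets Maker challenge the current position against a formula, using a number of extra cells that is roughly the square root of the size of the formula.

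### RELATED WORK

The *complexity of Maker–Breaker games* has mainly been studied through polynomial reductions. PSPACE-completeness was proved for rank 11 by Schaefer (1978), for rank 6 by Rahman & Watson (2023), for rank 5 by Koepke (2025), and for rank 4 by Galliot (2025). These reductions spend several cells on each variable or node. We know of no earlier result that identifies the base of the exponential, for any rank. The closest result in spirit is that of Calabro et al. (2013): under SETH, evaluating quantified 3-CNF formulas needs time $2^{n-o(n)}$. There the order of play is prescribed and the base is 2.

On *certificates for games*, Knuth & Moore (1975) showed that a uniform alternating game tree can be certified with about the square root of its leaves. Zhang & Sandholm (2020) extended certificates to imperfect information, where they showed that small ones need not exist. Our games have perfect information and strict alternation. The square-root saving is lost because different move orders lead to the same state.

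Several *ingredients of the proofs* are borrowed. The three-cell choice gadget in Lemma 2 follows Schaefer (1978). Demer et al. (2021) give general forcing and choice gadgets for monotone games, including the sharing of cells between alternatives. Chains of forcing moves defended by pairings appear in Galliot (2025). We also use the removal of negations on a slice (Berkowitz, 1982), the encoding of groups of bits in ternary blocks (Lokshtanov et al., 2018), and a second-moment count of paths as in Fill & Pemantle (1993).

## 2 MAKER–BREAKER TURN GAMES

A *position* on a set $V$ of cells is a pair $(A,B)$ of disjoint subsets of $V$, owned by Maker and Breaker respectively. The other cells are *free*. The position is *balanced* if $|A|=|B|$. Breaker *blocks* a winning set by owning one of its cells.

### 2.1 Policies and saddle-points

The states of the turn game are positions, and Maker moves first from $(\emptyset,\emptyset)$. Play ends with reward $+1$ to Maker when she owns a winning set, and with reward $-1$ when all winning sets are blocked. Policies are deterministic maps from states to moves, and $J(\pi_1,\pi_2)$ is Maker's reward. A pair $(\pi_1,\pi_2)$ is an *$\eta$-saddle-point* if neither player gains more than $\eta$ by deviating. For a policy $\pi_2$ of Breaker, let $\mathcal S(\pi_2)$ be the set of non-terminal states reached by $(\pi_1,\pi_2)$ for some $\pi_1$.

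If Breaker wins the game and $\eta<2$, then his policy in every $\eta$-saddle-point is winning. Indeed, he could deviate to a winning policy, so $J(\pi_1,\pi_2)\le-1+\eta<1$. Hence $J(\pi_1,\pi_2)=-1$, and no deviation of Maker can earn $+1$.

### 2.2 Monotone games

A *monotone game* $(V,\varphi)$ is given by a condition $\varphi$ on positions that remains true when $A$ grows or $B$ shrinks. In each *round*, Maker takes a free cell, and then Breaker takes a free cell or passes. Maker wins if $\varphi$ holds at the end of some round. Breaker wins if the board fills up without this happening. Maker–Breaker games are the case in which $\varphi$ says that $A$ contains a winning set. Allowing Breaker to pass does not change their winner, since an extra cell never hurts him.

A *monotone formula* is built with binary $\wedge$ and $\vee$ from constants and from the atoms

$$[x\in A],\qquad [x\notin B],\qquad x\in V. \tag{2}$$

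Its size is its number of nodes. Every monotone formula defines a monotone game.

### 2.3 Complexity hypotheses

SETH (Impagliazzo & Paturi, 2001) states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. NSETH (Carmosino et al., 2016) states the same for recognizing *unsatisfiable* formulas in nondeterministic time.

## 3 ENFORCING A FORMULA WITH FEW CELLS

The next result replaces a condition on intermediate positions by ordinary winning sets.

**Theorem 1** (Enforcement). *Given a monotone formula $\varphi$ on $V$ of size $M$ and depth $d\ge1$, one can construct in polynomial time two Maker–Breaker games on boards containing $V$:*

- *a game $H_1$ with $O(d)$ new cells and $O(M)$ winning sets of size $O(d)$;*
- *a game $H_2$ of rank at most 4 with $O(d\sqrt M)$ new cells.*

*Each has a winning set made of new cells only, and each has the following properties.*

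1. *If Breaker wins $(V,\varphi)$, then he wins the constructed game.*
2. *Maker, moving next, wins from every position $(A,B)$ in which $A\subseteq V$, $|B\setminus V|\le1$, and $\varphi(A,B\cap V)$ holds.* □

The proof is in Appendix A.1 and proceeds as follows. In $H_1$, Maker can start a dispute that follows one path down the formula and ends by testing one cell of $V$. To obtain $H_2$, we arrange the winning sets of $H_1$ in a square table. Maker selects a row and then proves, cell by cell, that she owns the set in some column. Each step of this proof is a threat on a set of four cells: a row cell, the cell being tested, and two cells belonging to the column. Only $O(d\sqrt M)$ further constraints are needed to keep her honest, so we can afford to reduce each of them to rank 4 separately.

## 4 LOWER BOUNDS

Both lower bounds apply Theorem 1 to disjoint copies of the following game. In it, Maker can force almost any position, but cannot win.

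**Lemma 1** (Forcing block). *There is a constant $c>0$ with the following property. For every positive multiple $m$ of 6, there are a set $Y$ of $m+4$ cells, a monotone formula $\varphi_Y$ of depth $O(\log m)$, and a set $R$ of at least $c3^m/m^2$ balanced positions on $Y$, such that:*

1. *Breaker has a winning strategy in $(Y,\varphi_Y)$ that never passes.*
2. *Every $\rho\in R$ is reached from the empty position by a sequence of rounds in which all of Breaker's replies are forced: any other reply, including a pass, makes $\varphi_Y$ true at the end of that round.* □

The proof, in Appendix A.2, makes Breaker keep a hash of the position equal to zero.

### 4.1 Running time and certificates

**Theorem 2** (Base 3 is optimal at rank 4). *Let $0<\epsilon<1$, and consider Maker–Breaker games of rank at most 4 on $n$ cells, given by their lists of winning sets.*

1. *Under SETH, no deterministic algorithm decides the winner in time $O((3-\epsilon)^n)$.*
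2. *Under NSETH, no nondeterministic algorithm recognizes the games won by Breaker in time $O((3-\epsilon)^n)$.* □

The proof is in Appendix A.3. Maker writes a truth assignment on the board by forcing a position in each block, at a rate of almost $\log_2 3$ bits per cell. She can then challenge successfully if the assignment satisfies a given formula.

The second statement covers every sound and complete system of certificates for Breaker's wins with a deterministic verifier. The certificate may be a table, a neural network, or an argument that never mentions states.

### 4.2 Explored states

**Theorem 3** (Large frozen-policy sets). *There is a constant $\theta>0$ such that, for all sufficiently large $n$, the following Maker–Breaker games on $n$ cells exist and are won by Breaker:*

1. *a game of rank at most 4 in which every winning policy $\pi_2$ has $|\mathcal S(\pi_2)|\ge3^{\,n-O(n^{1-\theta})}$;*
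2. *a game with $n^{O(1)}$ winning sets of size $O(\log n)$ in which every winning policy $\pi_2$ has $|\mathcal S(\pi_2)|\ge 3^n/n^{O(1)}$.* □

The proof is in Appendix A.4. In the next statement, numbered results and sections in parentheses refer to Anonymous (n.d.).

**Corollary 1.** *In the games of Theorem 3, the stated lower bounds also apply to:*

- *the number of states on which a restricted fixed point (with the summability assumption of their Theorem 2) must satisfy the Bellman equation;*
- *the number of distinct states that SPE samples before terminating with tolerance $\eta<2$ (with the assumptions of their Theorem 3 and the convergence test of their Section 4.1).* □

*Proof.* By the two cited theorems, the resulting policies form an $\eta$-saddle-point with $\eta<2$. By Section 2.1, Breaker's policy $\pi_2$ is winning. The restricted fixed-point condition is imposed on a superset of $\mathcal S(\pi_2)$, and the last convergence test of SPE samples every state in $\mathcal S(\pi_2)$. ■

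## 5 CONCLUSIONS AND OUTLOOK

Under SETH, the worst-case cost of solving a Maker–Breaker game jumps from polynomial at rank 3 to $3^{n-o(n)}$ at rank 4. Under NSETH, changing the form of the certificate does not help a deterministic verifier. Without any hypothesis, freezing a policy may save only a subexponential factor at rank 4, and only a polynomial factor at logarithmic rank.

These bounds are consistent with an explored fraction that tends to zero, as observed by Anonymous (n.d.) for several games. They show that exponential decay cannot follow from alternation, monotonicity and small winning sets alone. Our gadgets use cells of very high degree, and the corresponding question for Hex remains open. Randomized verifiers are also not covered, since the corresponding version of SETH is false (Williams, 2016).

## 6 REPRODUCIBILITY STATEMENT

No result relies on computation. The appendix contains full proofs, apart from three standard results that are stated where they are used: logarithmic-depth addition, monotone threshold formulas, and the sparsification lemma.

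## REFERENCES

Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under review, n.d.

S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

C. Calabro, R. Impagliazzo, and R. Paturi. On the exact complexity of evaluating quantified $k$-CNF. *Algorithmica*, 65, 2013.

M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In *ITCS*, 2016.

E. Demer, P. Selinger, and K. Wang. All passable games are realizable as monotone set coloring games. arXiv:2111.10351, 2021.

J. A. Fill and R. Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability*, 3, 1993.

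F. Galliot. 4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete. arXiv:2509.13819, 2025.

F. Galliot, S. Gravier, and I. Sivignon. Maker-Breaker is solved in polynomial time on hypergraphs of rank 3. arXiv:2209.12819, 2022.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences*, 62, 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63, 2001.

D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6, 1975.

F. O. Koepke. Solving Maker-Breaker games on 5-uniform hypergraphs is PSPACE-complete. arXiv:2502.20271, 2025.

D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14, 2018.

M. L. Rahman and T. Watson. 6-uniform Maker-Breaker game is PSPACE-complete. *Combinatorica*, 43, 2023.

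T. J. Schaefer. On the complexity of some two-person perfect-information games. *J. Computer and System Sciences*, 16, 1978.

L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 5, 1984.

I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.

R. Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. In *CCC*, 2016.

B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. In *NeurIPS*, 2020.

## A TECHNICAL APPENDIX

### A.1 Proof of Theorem 1

We compose four reductions. A position of a monotone game $(V,\varphi)$, with Maker to move, is *$D$-won* if she can force $\varphi$ to hold, now or at the end of a later round, with Breaker having passed at most $D$ times in the meantime. Since Breaker can always pass, a position is $0$-won exactly when it satisfies $\varphi$.

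A monotone game $\Gamma'$ on $V'\supseteq V$ is a *$(D,D')$-simulation* of a monotone game $\Gamma=(V,\varphi)$ if:

- **(S1)** whenever Breaker wins $\Gamma$, he wins $\Gamma'$;
- **(S2)** whenever $(A,B)$ is $D$-won in $\Gamma$ and $B^+\subseteq V'\setminus V$ has at most one cell, $(A,B\cup B^+)$ is $D'$-won in $\Gamma'$.

A $(D',D'')$-simulation of a $(D,D')$-simulation is a $(D,D'')$-simulation. The proofs below share two conventions.

*Breaker's convention.* To *secure* a cell that Maker does not own, Breaker takes it, or passes if it is already his. To *pair* two free cells, he answers either one by securing the other.

To prove (S1), Breaker keeps an imagined play of $\Gamma$. He enters each move of Maker in $V$ into this play and secures the reply of his winning strategy. Cells of $V$ that he takes for other reasons are not entered. Maker owns the same cells of $V$ in both plays, and Breaker owns at least as many in the real one. Hence $\varphi$ is false on $V$ at the end of every round, and also just after any move of Maker outside $V$. It remains to specify his answers to such moves.

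*Maker's convention.* To prove (S2), Maker follows her strategy in $\Gamma$ and treats Breaker's moves outside $V$ as passes. When $\varphi$ holds, she owns no new cell and he owns at most $D+1$. If a gadget is present in $D+2$ disjoint copies, one copy is therefore untouched. It remains to show that she wins there, and to count the further passes.

**Lemma 2** (Formulas). *Let $\varphi$ be a monotone formula of size $M$ and depth $d\ge1$. Then $(V,\varphi)$ has a $(0,3)$-simulation by a Maker–Breaker game with $O(d)$ new cells and $O(M)$ winning sets of size $O(d)$.* □

*Proof.* By inserting gates with a constant input, we may assume that $\vee$-gates and atoms $[x\notin B]$ lie at even depth, while $\wedge$-gates and atoms $[x\in A]$ lie at odd depth. This changes size and depth by constant factors.

Add six cells $\ell_{ij}$, for distinct $i,j\in\{1,2,3\}$, and the three winning sets $\{\ell_{ij},\ell_{ji}\}$. Let $L_i=\{\ell_{ij}:j\ne i\}$. For each $i$, add one copy of the following gadget.

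The gadget has three cells $p_h^0,p_h^1,c_h$ for each depth $h$. Define sets $U_g$ for the nodes $g$ of the formula, starting with $U_{\rm root}=L_i$. If $g$ is a gate of depth $h$ with inputs $g_0,g_1$, put

$$U_{g_b}=\begin{cases}U_g\cup\{p_h^b,c_h\}& h\text{ even},\\ U_g\cup\{p_h^b\}& h\text{ odd}.\end{cases}$$

The winning sets of the gadget are:

- $U_g\cup\{p_h^0,p_h^1\}$ for each gate $g$ of depth $h$;
- $U_g\cup\{p_h^0,c_h\}$ and $U_g\cup\{p_h^1,c_h\}$ for each gate $g$ of odd depth $h$;
- $U_g\cup\{x\}$ for each atom $g$ about the cell $x$, and $U_g$ for each constant *true*.

Play is *at* a node $g$ of depth $h$ if Maker owns $U_g$, Breaker owns the other gadget cells of depth below $h$, the remaining gadget cells are free, and it is Maker's turn exactly when $h$ is even. The only unblocked sets of the gadget are then those of $g$ and its descendants. We omit the subscript $h$ below.

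*(S2).* Choose $i$ so that $B^+$ meets neither copy $i$ nor a pair $\{\ell_{ij},\ell_{ji}\}$. Maker takes the two cells of $L_i$, and Breaker must answer each with its partner. Play is now at the root, which is true. She keeps it at true nodes as follows.

- At a $\vee$-gate, she takes $p^b$ with $g_b$ true. Breaker must take $p^{1-b}$. She takes $c$, and play is at $g_b$.
- At a $\wedge$-gate, both inputs are true and Breaker moves. If he takes $p^{1-b}$, she takes $p^b$ and he must take $c$, so play is at $g_b$. If he takes $c$, she takes $p^0$ and he must take $p^1$, so play is at $g_0$. Otherwise she obtains two of the three cells and wins.
- At a true leaf, she already owns its winning set, or the leaf is $[x\notin B]$ with $x$ free and she takes $x$.

After any departure by Breaker from these lines, she wins within two moves. He thus passes at most three times.

*(S1).* Breaker pairs $\ell_{ij}$ with $\ell_{ji}$ throughout. If Maker plays in copy $i$ before she owns $L_i$, he secures a cell of $L_i$, which blocks that copy. So she can only make progress by owning some $L_i$ while copy $i$ is untouched. At the end of that round the other copies are blocked, and play is at the root, which is false.

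Breaker now abandons the imagined play. We ignore further rounds within the pairs, which change nothing else. He keeps play at false nodes, or blocks the copy, as follows.

- At a $\vee$-gate, both inputs are false and Maker moves. If she takes $p^b$, he takes $p^{1-b}$, and all unblocked sets contain $c$. If she takes $c$, he takes $p^1$, and all unblocked sets contain $p^0$. In both cases, either she takes this common cell next and play is at an input of $g$, or he takes it. After any other first move he takes $p^1$. All unblocked sets then contain $p^0$ and $c$, which he pairs.
- At a $\wedge$-gate, he takes $p^{1-b}$ with $g_b$ false. All unblocked sets contain $p^b$. If she takes it, he takes $c$ and play is at $g_b$. Otherwise he takes it.
- At a false atom $[x\notin B]$, he owns $x$. At a false atom $[x\in A]$, it is his turn and he secures $x$. A false constant has no winning set.

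No cell of $V$ is taken while play descends the formula, so the truth values do not change. Maker never completes a winning set. ■

For the next two lemmas, a *rule* is a pair $(P,N)$ of sets of cells, of size $|P|+|N|$. It is *violated* when Maker owns all of $P$ and Breaker owns no cell of $N$. In a *rule game*, $\varphi$ says that some rule is violated. A winning set is a rule with $N=\emptyset$.

**Lemma 3** (Compression). *Fix $D$. A Maker–Breaker game with between $1$ and $q^2$ nonempty winning sets, each of size at most $r$, has a $(D,D+2)$-simulation by a rule game with $O(qr)$ new cells. Apart from winning sets of size 4, the rules involve only new cells, have $|N|\le6$, and have total size $O(qr)$.* □

*Proof.* Arrange the winning sets, with repetitions, in a table $(W_{i\gamma})$ with $q$ rows and $q$ columns. Give each column $2r$ *tests*, and number all tests $\kappa=1,\dots,p$, where $p=2rq$. Choose cells $x(i,\kappa)$ so that, as $\kappa$ ranges over the tests of column $\gamma$, they list the cells of $W_{i\gamma}$, each at least twice.

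We use $D+2$ copies of the following gadget. Its cells are:

- *row cells* $a_1,\dots,a_q$;
- two cells $u_\kappa,v_\kappa$ for each test;
- cells $t_1,\dots,t_{q+p}$ and $s_0,\dots,s_{q+p}$;
- four *seals*.

Let $\sigma$ be the number of seals of the gadget that Breaker owns. Put $T_1=\{t_1\}$ and $T_l=\{t_{l-1},t_l\}$ for $l>1$. The winning sets are

$$\{x(i,\kappa),\,a_i,\,u_\kappa,\,v_\kappa\},\qquad i\le q,\ \kappa\le p. \tag{3}$$

The other rules are as follows.

| | If Maker owns | then Breaker must have |
|---|---|---|
| (R1) | $a_i$ | $s_0$, or $\sigma\ge2$ |
| (R2) | $T_l$, with $l\le q$ | $s_l$, or $a_l$, or $\sigma\ge2$ |
| (R3) | $T_{q+\kappa}$ | $s_{q+\kappa}$, or $\sigma\ge2$, or both $v_\kappa$ and $\sigma\ge1$ |
| (R4) | $t_{q+p}$ and all $u_\kappa$ of one column | $\sigma\ge1$ |

Each requirement is a monotone condition on at most six cells. In conjunctive normal form, it becomes $O(1)$ rules $(P,N)$ with $|N|\le6$. The size bounds follow.

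*(S2).* Suppose that Maker owns $W_{i\gamma}$ and that the gadget is untouched. She takes $a_i$ and then $t_1,\dots,t_{q+p}$ in order. To avoid violating (R1)–(R3), Breaker must answer $a_i$ with $s_0$, and answer $t_l$ with $s_l$ or, if $l\le q$, with $a_l$.

She next takes the cells $u_\kappa$ of column $\gamma$. By (3), he must answer each with $v_\kappa$, or she takes it and wins. After the last such answer, (R4) is violated. He passes at most twice.

*(S1).* Breaker answers each move in a gadget as follows. While $\sigma=0$:

- **(a)** He answers her first row cell with $s_0$.
- **(b)** Suppose she takes $t_l$ and already owns $t_1,\dots,t_{l-1}$. If $l\le q$, he takes $a_l$ if it is free, and $s_l$ otherwise. If $l=q+\kappa$, he takes a seal if he owns $v_\kappa$, and $s_l$ otherwise.
- **(c)** He answers $u_\kappa$ or $v_\kappa$ by securing the other, with one exception. Suppose she owns $t_q$. By (a), (b) and (d), all row cells are then occupied and at most one is hers. Let $i$ be its index, or $i=1$ if she has none. If she does not own $x(i,\kappa)$, he takes that cell if it is free, and takes a seal if it is already his.
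- **(d)** He answers every other move with a seal.

Once $\sigma\ge1$, he answers $u_\kappa$ or $v_\kappa$ by securing the other, unless she owns both. At her next move of any other kind in the gadget, he takes a second seal. One is free, because she has taken at most two.

*The sets (3) are blocked.* After her first move in $\{u_\kappa,v_\kappa\}$, he owns the other cell, or he owns $x(i,\kappa)$ and all row cells except possibly $a_i$. Either way, all sets (3) of test $\kappa$ are blocked.

*Rules (R1)–(R3) hold.* While $\sigma=0$, she owns no cell $s_l$, so the replies in (a) and (b) are available and satisfy these rules. Consider the round in which he takes his first seal. In case (b), he meets the last alternative of (R3). If she has taken a second row cell, he already owns $s_0$. No other move completes a premise of (R1)–(R3). In particular, taking $t_l$ out of order does not, since her earlier cells $t_j$ form an initial segment. While $\sigma=1$, moves in $\{u_\kappa,v_\kappa\}$ complete no such premise, and any other move in the gadget leads to $\sigma=2$.

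*Rule (R4) holds.* Suppose that a round ends with $\sigma=0$ and with Maker owning the premise for column $\gamma$. She then owns every $t_l$. Had she taken some $u_\kappa$ before $t_q$, Breaker would have secured $v_\kappa$ and later answered $t_{q+\kappa}$ with a seal. So she took all $u_\kappa$ of column $\gamma$ after $t_q$, when the index $i$ in (c) was already fixed.

By Breaker's convention, some $x\in W_{i\gamma}$ is not hers. There are two tests $\kappa,\kappa'$ of this column with $x(i,\kappa)=x(i,\kappa')=x$. After answering the earlier of $u_\kappa,u_{\kappa'}$, Breaker owns $x$. He therefore answered the later one with a seal, a contradiction. ■

**Lemma 4** (Rules). *Fix $D$. A rule game in which $|N|\le6$ for every rule has a $(D,D+7)$-simulation by a Maker–Breaker game. Rules with $N=\emptyset$ are kept. Every other rule is replaced by $O(1)$ new cells and $O(1)$ winning sets of size at most $|P|+7$.* □

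*Proof.* Replace each rule with $N\neq\emptyset$ by $D+2$ copies of a gadget with cells $c$ and $e_y$, for $y\in N$. Its winning sets are

$$P\cup\{c\}\cup\{f_y:y\in N\},\qquad\text{for all choices } f_y\in\{y,e_y\}.$$

*(S2).* If a kept rule is violated, Maker has won. If another rule is violated, she takes $c$ in an untouched copy. Each $y\in N$ is hers or free. By pairing each free $y$ with $e_y$, she obtains a cell of every $\{y,e_y\}$ within six more moves. Breaker passes at most seven times.

*(S1).* If Maker's first move in a copy is some $e_y$, Breaker takes $c$. If it is $c$, recall that the rule is not violated. Either some $x\in P$ is not hers, and he secures it, or he owns some $y\in N$, and he takes $e_y$. In all cases the copy is blocked. The kept rules are protected by the imagined play. ■

**Lemma 5** (Rank). *For every $D$, every Maker–Breaker game has a $(D,D+2)$-simulation of rank at most 4. It uses $6L(D+2)$ new cells for each winning set of size $L>4$, and keeps the other winning sets.* □

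*Proof.* Replace a winning set $\{x_1,\dots,x_L\}$ by $D+2$ copies of a gadget with three *strands* $h=1,2,3$. Strand $h$ has two cells $p_l^h,s_l^h$ at each *level* $l=1,\dots,L$. The winning sets are

$$E_l^h=\{x_l,\,p_{l-1}^h,\,p_l^h,\,s_l^h\},\qquad F=\{p_L^1,p_L^2,p_L^3\},$$

where $p_0^h$ is omitted.

*(S2).* If Maker owns every $x_l$, she takes $p_1^h,\dots,p_L^h$ in order, for each strand of an untouched copy. Breaker must answer $p_l^h$ with $s_l^h$, and she completes $F$. He passes at most twice.

*(S1).* Let $j$ be the least index such that Maker does not own $x_j$. It exists by Breaker's convention, and it never decreases. While her moves in the copy have level below $j$, he pairs $p_l^h$ with $s_l^h$.

Suppose she first plays at a level $i\ge j$, in strand $h$. He secures $x_j$, which blocks the three sets of level $j$. From now on $j$ is fixed at this value. He keeps the old pairs below level $j$. All gadget cells of level at least $j$ are free, except the one she has just taken, and he pairs them as follows.

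- In each strand $h'\ne h$, he pairs $p_{l-1}^{h'}$ with $s_l^{h'}$ for $j<l\le L$. He also pairs the cells $p_L^{h'}$ of these two strands with each other.
- In strand $h$, he pairs $p_{l-1}^h$ with $s_l^h$ for $j<l<i$, and $p_l^h$ with $s_l^h$ for $l>i$. If $i>j$, he pairs $p_{i-1}^h$ with the free cell of $\{p_i^h,s_i^h\}$.

These pairs are disjoint, and every unblocked set of the copy contains one of them. ■

With $D=|V|$, Lemma 5 alone reduces arbitrary Maker–Breaker games to rank 4 in polynomial time. This gives a short route from Schaefer's theorem to the rank-4 hardness of Galliot (2025). We only need constant $D$.

*Proof of Theorem 1.* Let $H_1$ be the game of Lemma 2. Apply Lemma 3 to it with $D=3$, $q=O(\sqrt M)$ and $r=O(d)$. Then apply Lemma 4 with $D=5$ and Lemma 5 with $D=12$, and call the result $H_2$.

The sets (3) survive the last two steps unchanged. The other rules have total size $O(d\sqrt M)$, so these steps add $O(d\sqrt M)$ cells. The games $H_1$ and $H_2$ are a $(0,3)$-simulation and a $(0,14)$-simulation of $(V,\varphi)$, which gives properties 1 and 2.

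Finally, the pairs $\{\ell_{ij},\ell_{ji}\}$ in $H_1$ avoid $V$, as do the sets of $H_2$ derived from (R1)–(R4). ■

### A.2 Proof of Lemma 1

*Proof.* Write $m=3k$ and $Q=2m$, and let $X$ be a set of $m$ cells.

*Good positions.* For $i=1,\dots,k$, choose a constant $c_i\in\mathbb Z_Q$, a function $f_i:X\to\mathbb Z_Q$, and an injection $g_i:X\to\mathbb Z_Q$, all uniformly and independently. A position on $X$ is *good* if it is empty, or if $|A|=|B|=i\le k$ and

$$c_i+\sum_{x\in A}f_i(x)+\sum_{x\in B}g_i(x)=0. \tag{4}$$

A position is *pending* if giving Breaker one more cell makes it good. This cell is unique, because $g_i$ is injective. Let $R$ be the set of positions with $|A|=|B|=k$ that can be reached by $k$ rounds, each ending in a good position.

*Size of $R$.* Fix $(A,B)$ with $|A|=|B|=k$. A *chain* is a pair of orderings of $A$ and $B$, with initial segments $(A_i,B_i)$. Let $Z$ count the chains for which all $(A_i,B_i)$ are good. Then $\mathrm E Z=(k!)^2Q^{-k}$.

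For two chains, let $\alpha_i$ and $\beta_i$ be the indicators of $A_i=A_i'$ and $B_i=B_i'$. Let $\lambda_i$ be $Q^2$ times the probability that both chains are good at level $i$. Because of $c_i$, this equals $Q$ times the probability that the two sums in (4) agree. There are three cases.

- If $A_i\ne A_i'$, the difference of the sums is uniform, and $\lambda_i=1$.
- If $A_i=A_i'$ and $B_i\neq B_i'$, take a cell $x$ in the symmetric difference. Given the other values of $g_i$, the value $g_i(x)$ is uniform on $Q-m+1>Q/2$ elements. Hence $\lambda_i\le2$.
- If both sets agree, $\lambda_i=Q$. This is always the case for $i=k$.

Different levels are independent. Therefore, with the expectation on the right taken over two independent uniform chains,

$$\frac{\mathrm E Z^2}{(\mathrm EZ)^2}\le Q\;\mathrm E\prod_{i=1}^{k-1}\big(1+\alpha_i(1+Q\beta_i)\big). \tag{5}$$

A set $I$ of $j$ levels in $\{1,\dots,k-1\}$ cuts $k$ into positive parts $d_0,\dots,d_j$, and

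$$\mathrm E\prod_{i\in I}\alpha_i=\mathrm E\prod_{i\in I}\beta_i=\frac{d_0!\cdots d_j!}{k!}\le\frac{(k-j)!}{k!}\le\Big(\frac ek\Big)^j.$$

Thus $\mathrm E\prod_{i\in I}(1+Q\beta_i)\le(1+Qe/k)^j=(1+6e)^j$. The $\alpha_i$ are independent of the $\beta_i$, so expanding (5) gives

$$\frac{\mathrm E Z^2}{(\mathrm EZ)^2}\le Q\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(k-j)!}{k!}(1+6e)^j\le Q\,e^{1+6e}.$$

By Cauchy–Schwarz, $(A,B)\in R$ with probability at least $e^{-1-6e}/(2m)$. There are $m!/(k!)^3=\Omega(3^m/m)$ choices of $(A,B)$. Some choice of the $c_i,f_i,g_i$ therefore gives $|R|\ge c3^m/m^2$, and we fix it.

*The formula.* Let $Y$ consist of $X$ and four seals. A balanced position on $Y$ is *forbidden* if either

- Breaker has no seal and the position on $X$ is not good, or
- Breaker has exactly one seal and the position on $X$ is pending.

The sum of $m^{O(1)}$ numbers of $O(\log m)$ bits can be computed in depth $O(\log m)$, as can any function of $O(\log m)$ bits (see Wegener, 1987). Hence "forbidden" has a formula of depth $O(\log m)$ in the atoms (2) and their negations.

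The number of true atoms is $|Y|+|A|-|B|$. On balanced positions, a negated atom is therefore equivalent to "at least $|Y|$ of the other atoms are true". Every threshold function on $N$ inputs has a monotone formula of depth $O(\log N)$ (Valiant, 1984). Substitute these formulas for the negated atoms, and take the disjunction with "at least $|Y|+1$ atoms are true". The result $\varphi_Y$ is monotone and has depth $O(\log m)$. It is true whenever $|A|>|B|$, and it agrees with "forbidden" on balanced positions.

*Property 1.* As long as Maker's move leaves a pending position on $X$, Breaker makes it good. The first time it does not, he takes a seal, and the resulting position is not forbidden. In the next round he takes a second seal, which is possible because she has at most two. Afterwards he takes any free cell, and one exists because $|Y|$ is even. Every round ends in a balanced position that is not forbidden.

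*Property 2.* Follow a chain of good positions to $\rho$. Each move of Maker leaves a pending position. A pass leaves $|A|>|B|$. Taking a seal, or any cell of $X$ other than the unique good reply, leaves a forbidden position. ■

### A.3 Proof of Theorem 2

For a board $V$ containing disjoint copies $Y_1,\dots,Y_K$ of the block in Lemma 1, put

$$\varphi_{\rm blocks}=\varphi_{Y_1}\vee\dots\vee\varphi_{Y_K},$$

using a balanced tree of gates. We record two consequences.

**(B1)** Breaker can keep $\varphi_{\rm blocks}$ false and every block balanced at the end of each round. He answers within the same block, and passes after moves outside the blocks.

**(B2)** Apply Theorem 1 to $\varphi_{\rm blocks}$, or to its disjunction with another monotone formula. For any $(\rho_1,\dots,\rho_K)\in R^K$, Maker can force either this position, with her to move and all other cells free, or a win.

To see (B2), let her follow the sequences of Lemma 1 one block at a time. A move of Breaker outside the current block counts as a pass there. So his first departure makes $\varphi_{\rm blocks}$ true and leaves him with at most one cell outside $V$. Property 2 of Theorem 1 then applies.

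We also use the sparsification lemma (Impagliazzo et al., 2001). For fixed $w$ and $\delta>0$, a $w$-CNF formula with $\nu$ variables can be written, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ $w$-CNF formulas with $O(\nu)$ clauses each.

*Proof of Theorem 2.* Let $\beta=\lfloor\log_2|R|\rfloor$, so that $\beta\ge m\log_23-O(\log m)$. We can therefore fix $m$ and $\delta>0$, depending only on $\epsilon$, such that

$$(3-\epsilon)^{m+4}\le2^{(1-2\delta)\beta}. \tag{6}$$

The block is now an object of constant size. Fix a surjection from $R$ onto $\{0,1\}^\beta$.

Let $\Phi$ be a $w$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Let $V$ consist of $K=\lceil\nu/\beta\rceil$ blocks, and assign each variable to its own bit of some block. For $\rho=(A_\rho,B_\rho)\in R$, viewed in block $j$, define

$$\mathrm{eq}_{j,\rho}=\bigwedge_{x\in A_\rho}[x\in A]\ \wedge\bigwedge_{x\in Y_j\setminus B_\rho}[x\notin B].$$

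This says that $A\cap Y_j\supseteq A_\rho$ and $B\cap Y_j\subseteq B_\rho$. If block $j$ is balanced, it holds exactly when the position there is $\rho$.

Replace each literal of $\Phi$ by the disjunction of $\mathrm{eq}_{j,\rho}$ over the positions $\rho\in R$ of its block $j$ that make it true. With balanced gates, this gives a monotone formula $\psi$ of size $O(\nu)$ and depth $O(\log\nu)$. Let $H$ be the rank-4 game that Theorem 1 constructs from $\varphi_{\rm blocks}\vee\psi$. Its number of cells is

$$n=K(m+4)+O(\sqrt\nu\log\nu)=\frac{(m+4)\nu}{\beta}+o(\nu). \tag{7}$$

*If $\Phi$ is satisfiable, Maker wins $H$.* By (B2), she wins or reaches a position encoding a satisfying assignment. There $\psi$ holds, and she wins by property 2 of Theorem 1.

*If $\Phi$ is unsatisfiable, Breaker wins $H$.* Let him follow (B1) in the game $(V,\varphi_{\rm blocks}\vee\psi)$. If $\psi$ held at the end of a round, the blocks whose positions lie in $R$ would encode a partial assignment satisfying every clause. This is impossible, so he wins that game. By property 1 of Theorem 1, he wins $H$.

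Now suppose that an algorithm as in statement 1 exists. Given any $w$-CNF formula, sparsify it and solve the game $H$ for each resulting formula. By (6) and (7), the total time is

$$2^{\delta\nu}\cdot2^{(1-2\delta)\nu+o(\nu)}=2^{(1-\delta)\nu+o(\nu)}.$$

Since $\delta$ does not depend on $w$, this contradicts SETH.

For statement 2, run the nondeterministic algorithm on all these games, and accept if every run accepts. This recognizes unsatisfiable formulas within the same time bound, contradicting NSETH. ■

### A.4 Proof of Theorem 3

*Proof.* Apply Theorem 1 to $\varphi_{\rm blocks}$. We add unused cells to $V$ as needed, so that the final board has exactly $n$ cells. Breaker wins by (B1) and property 1.

By (B2), a winning policy $\pi_2$ must let Maker reach all $|R|^K$ positions in $R^K$. The winning set made of new cells is unblocked along the way, and Maker cannot complete a winning set against $\pi_2$, so play does not end earlier. Hence

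$$|\mathcal S(\pi_2)|\ge\big(c3^m/m^2\big)^K=3^{\,Km-O(K\log m)}. \tag{8}$$

For statement 1, let $C\ge1$ be a constant such that $\varphi_Y$ has size at most $m^C$. Choose a multiple $m$ of 6 of order $n^{1/(2C)}$, and let

$$K=\Big\lfloor\frac{n-n^{4/5}}{m+4}\Big\rfloor.$$

The formula $\varphi_{\rm blocks}$ has size $O(n^{3/2})$ and depth $O(\log n)$. So $H_2$ needs $O(n^{3/4}\log n)$ new cells, which fit on the board for large $n$. The exponent in (8) is $n-O(n^{1-\theta})$ for any $\theta<\min\{1/5,\,1/(2C)\}$.

For statement 2, take $K=1$ and use $H_1$. It has $m^{O(1)}$ winning sets of size $O(\log m)$ and needs only $O(\log m)$ new cells. We may therefore take $m=n-O(\log n)$, and (8) becomes $c3^m/m^2=3^n/n^{O(1)}$. ■
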